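\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\QED}{\hfill\mbox{\rule{2mm}{2mm}}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Intermittent Spectrum as a Regulatory Instrument\\ in Finitely Repeated Cournot Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A band shared with a high-priority incumbent is usually valued by the congestion it relieves, which is at most of the order of its average available width $\epsilon$. We determine its value when its assignment may depend on the conduct of the Service Providers (SPs). Two or more SPs, possibly of different sizes, compete in quantities for $T$ undiscounted periods. Demand is smooth and concave, latency is smooth and convex, and prices are allowed to be negative. The regulator commits to a policy and observes quantities and prices, but can neither subsidize nor compel. We show that the largest total welfare gain is
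\[
\Delta\cdot\big(T-\log_2\log_2(1/\epsilon)\big)^+ +O(1),
\]
where $\Delta$ is the per-period gap between the Cournot outcome and the first best. Thus an arbitrarily narrow or unreliable band can remove the loss from market power in almost every period of a long horizon. The upper bound holds for every equilibrium of every policy. It is attained, in the unique subgame-perfect equilibrium, by an explicit rule that is given the bandwidths, the status quo quantities and rough bounds on the market, but not the demand or latency function. For a regulator who knows the market but measures quantities with noise, the corresponding time scale is $\log(1/\epsilon)$.
\end{abstract}

\section{Introduction}

Much of the spectrum that can still be released for commercial use has a government incumbent that keeps the right to pre-empt it. Such a band is available only part of the time, and it is administered through a database that can change assignments quickly. The main policy questions are how much the band is worth and how access to it should be assigned.

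Berry, Honig, Nguyen, Subramanian and Vohra \cite{BHNSV} study these questions in a Cournot model with congestion. They compare exclusive licenses, open access and mixtures of the two, and find that the ranking depends on market structure. They also point out what makes the design problem hard: the assignment has to deal with congestion and with downstream market power at the same time. The policies they compare are fixed in advance. If the band has average available width $\epsilon$, then each of them changes the one-period outcome by $O(\epsilon)$. For a narrow or unreliable band, the loss from market power remains almost intact.

This paper asks what the band is worth under the \emph{best} policy. The regulator may let the assignment depend on what the Service Providers (SPs) do. It has no other power: it pays no subsidies, and any SP may ignore it and operate on its own spectrum. All that the regulator can give to an SP or take from it in one period is therefore worth $O(\epsilon)$.

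We nevertheless find that, over a long finite horizon, the band is worth essentially the whole deadweight loss of the oligopoly. Suppose that at least two SPs compete for $T$ undiscounted periods, with smooth concave demand and smooth convex latency. Let $\Delta$ be the per-period welfare gap between the status quo and the first best. This gap stays bounded away from zero as $\epsilon\to0$. The largest achievable gain is of order
\[
\epsilon^{1/2},\quad \epsilon^{1/4},\quad \epsilon^{1/8},\ \ldots\qquad\text{for } T=1,2,3,\ldots,
\]
until $T$ reaches $\kappa=\log_2\log_2(1/\epsilon)$. After that it is $\Delta(T-\kappa)$, up to an additive constant that depends on neither $\epsilon$ nor $T$.

The upper bound allows a fully informed regulator and the most favorable equilibrium. The rule that attains it needs neither advantage. It has exactly one subgame-perfect equilibrium, so the SPs cannot settle on ignoring it. Its inputs are the horizon, the bandwidths, the quantities served before the band was released, and rough bounds on the market, including the order of magnitude of $\epsilon$. It finds the first best from observed prices. No money changes hands, and the assignment of the band depends on conduct in only one period, the last.

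The reason is a difference in orders of magnitude. Near the Cournot outcome, an SP that changes its quantity by $h$ loses about $h^2$, while each rival's revenue changes by about $h$. A prize worth $\epsilon$ therefore buys a change of order $\sqrt\epsilon$ in the last period. That change is a prize of order $\sqrt\epsilon$ to the rivals, and it buys a change of order $\epsilon^{1/4}$ one period earlier. After $\kappa$ steps the stakes are of order one.

We then vary the regulator's information. Without the status quo quantities, it can still keep the total loss at $O(1/\epsilon)$ for every $T$. With those quantities, but without the bounds or the horizon, a single rule makes the average loss tend to zero in every smooth market. A regulator who knows the market can also handle noisy measurements and mild discounting, and the time scale is then $\log(1/\epsilon)$.

These results rely on commitment by the regulator and on backward induction by SPs who know the market and its finite horizon. The rules may call for negative prices, in particular in punishments that are never carried out in equilibrium. We have not optimized the constants, which may be large.

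\subsection{Related work}

The one-period model is that of \cite{BHNSV}, which builds on Cournot competition with congestion \cite{PS}. Price competition with an open band is studied in \cite{NZBHV}. These papers evaluate given access policies.

The amplification of small end-game stakes is a known idea. Radner \cite{Radner} showed that approximate equilibria of a finitely repeated Cournot game can be collusive. For smooth games, Chou and Geanakoplos \cite{CG} obtain a folk theorem from a small amount of commitment, and Conlon \cite{Conlon} shows that very small departures from optimization sustain cooperation until near the end. The comparison of first-order and second-order effects described above is taken from that work. Salizzoni et al.\ \cite{Deposits} restore cooperation with refundable deposits. These papers ask which outcomes can be supported in a known game. A regulator must also eliminate all other equilibria, and may not know the game. Our contribution is to do both with a vanishing instrument, and to show that together they cost only an additive constant.

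Several other tools are borrowed. Finite punishment phases come from Fudenberg and Maskin \cite{FM}, and terminal rewards from Beno\^{\i}t and Krishna \cite{BK}. Singling out one deviator in a fixed order to obtain uniqueness follows Abreu and Matsushima \cite{AM} and the divide-and-conquer schemes of Segal \cite{Segal}. Section \ref{sec:noise} adapts the transfers along tangent hyperplanes of Fudenberg, Levine and Maskin \cite{FLM}.

Iterative regulation with little information goes back to Vogelsang and Finsinger \cite{VF}, and regulation without transfers is studied in \cite{AB,Zou}. In those papers the regulator can restrict a monopolist's price or capacity directly. In the intervention games of Park and van der Schaar \cite{PvdS}, a device lowers the payoffs of users who deviate. Our regulator's direct influence on payoffs is arbitrarily small.

Section \ref{sec:model} gives the model. Section \ref{sec:one} treats one period of the linear model, and Section \ref{sec:many} contains the main theorems and the rule. Section \ref{sec:less} reduces the regulator's information, Section \ref{sec:noise} adds noise and discounting, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

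\section{The Model}\label{sec:model}

There are $N\ge2$ SPs. SP $i$ owns proprietary bandwidth $B_i>0$. We write $B=\sum_iB_i$ and $\beta_i=B_i/B$. A shared band of width $W>0$ is available with probability $\alpha\in(0,1]$. A \emph{division} of the band is a vector $w\ge0$ with $\sum_iw_i\le W$, where $w_i$ is the bandwidth licensed to SP $i$.

In each period SP $i$ chooses a quantity of users $y_i\in[0,1]$. The delivered price is $P(Y)$, where $Y=\sum_iy_i$. A band carrying $u$ users per unit of bandwidth has latency $\ell(u)$. As in \cite{BHNSV}, an SP pools its bands when the shared band is available and uses its own band otherwise. With $x$ users, its expected latency and congestion cost are
\[
\bar\ell_i(x,w_i)=(1-\alpha)\,\ell\Big(\frac{x}{B_i}\Big)+\alpha\,\ell\Big(\frac{x}{B_i+w_i}\Big),\qquad
\Gamma_i(x,w_i)=x\,\bar\ell_i(x,w_i).
\]
Its announced price is $p_i=P(Y)-\bar\ell_i(y_i,w_i)$, which may be negative, and its revenue is
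\[
R_i(y,w_i)=p_iy_i=y_iP(Y)-\Gamma_i(y_i,w_i).
\]
We abbreviate $R_i(y)=R_i(y,0)$.

All markets considered are \emph{smooth}, meaning that:
\begin{itemize}
\item $P$ is concave and $C^3$ on $[0,N]$, with $P'<0$ and $P(0)>0\ge P(1)$;
\item $\ell$ is convex and $C^2$ on $[0,\infty)$, with $\ell(0)=0$ and $\ell'(0)>0$.
\end{itemize}
The linear model of \cite{BHNSV}, with $P(Y)=1-Y$ and $\ell(u)=u$, is an example. Given $\Lambda\ge1$ and $\epsilon\in(0,1/2]$, a smooth market is \emph{$(\Lambda,\epsilon)$-regular} if:
\begin{itemize}
\item $P(0)$, $|P'(0)|$, $\ell'(0)$ and each $B_i$ are at least $1/\Lambda$;
\item $W$, each $B_i$, $|P'|$, $|P''|$ and $|P'''|$ are at most $\Lambda$, as are $\ell'$ and $\ell''$ on $[0,1/\min_iB_i]$;
\item $\epsilon/\Lambda\le\alpha W\le\Lambda\epsilon$.
\end{itemize}
Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $N$ and $\Lambda$. They may change from line to line. The maximum norm is denoted by $\|\cdot\|$, and $\e_i$ is the $i$th unit vector.

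Without the shared band, the one-period game has a unique equilibrium $y^0$ (Lemma \ref{lem:cournot}). We call it the \emph{status quo}.

\subsection{Sharing Policies}

The market operates for $T$ periods. The SPs know the market and $T$, and each maximizes its expected total payoff. The regulator commits to a \emph{policy}. In each period the SPs simultaneously choose quantities, together with any other actions the policy provides for, such as messages, bids or routing decisions. The use of the band in that period, and any fees, are then determined from the history, possibly by a public lottery. Actions and prices become public. We impose three restrictions.
\begin{enumerate}
\item In each period there is a division $w$ such that each SP $i$ has congestion cost at least $\Gamma_i(y_i,w_i)$.
\item Fees are nonnegative: the regulator pays nothing to the SPs.
\item In any period an SP may ignore the band, choose any quantity, and receive at least $R_i(y)$.
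\end{enumerate}
Licenses, open access, mixtures and usage fees all qualify. For open access, the first restriction holds when the open band is divided in proportion to the traffic placed on it. An \emph{equilibrium} is a subgame-perfect equilibrium, with mixed strategies allowed.

\subsection{Welfare Measures}

Welfare is the users' gross utility less the congestion cost. Under a division $w$ it equals
\[
SW(y,w)=\int_0^YP(x)\,dx-\sum_i\Gamma_i(y_i,w_i).
\]
Since $u\ell(u)$ is convex, Jensen's inequality gives
\[
\sum_i\Gamma_i(y_i,w_i)\ge Y\bar\ell(Y),\qquad\text{where}\quad
\bar\ell(Y)=(1-\alpha)\ell\Big(\frac YB\Big)+\alpha\ell\Big(\frac Y{B+W}\Big),
\]
with equality when $y=Y\beta$ and $w=W\beta$. The \emph{first best} is therefore attained at $y^*=Y^*\beta$ and $w^*=W\beta$, where $Y^*\in(0,1)$ is the root of the decreasing function
\begin{equation}\label{eq:g}
g(Y)=P(Y)-\bar\ell(Y)-Y\bar\ell'(Y).
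\end{equation}
Let
\[
\Delta=SW(y^*,w^*)-SW(y^0,0),\qquad \kappa=\log_2\log_2(1/\epsilon).
\]
The \emph{gain} $G$ of an equilibrium is its expected total welfare minus $T\cdot SW(y^0,0)$. Its \emph{loss} is $T\Delta-G$.

Appendix \ref{app:prelim} shows that $c\le\Delta\le C$. It also shows that any pure equilibrium of the one-period game of \cite{BHNSV}, with any fixed split between licenses and open access, has gain $O(\epsilon)$.

\section{One Period}\label{sec:one}

We begin with the linear model and a single period, where the power of a conditional license can be computed exactly.

\begin{prop}\label{prop:one}
Let $P(Y)=1-Y$, $\ell(u)=u$, $\alpha<1$ and $T=1$, and put $\theta=\alpha W/(B+W)$. Some policy has the first best as an equilibrium outcome if and only if
\begin{equation}\label{eq:threshold}
\max_iB_i^2\le4\theta(1-\theta).
\end{equation}
If the inequality is strict, the first best is the only pure equilibrium of the following policy: SP $i$ receives bandwidth $\beta_iW$ if its resulting price is at most its resulting expected latency, and receives nothing otherwise.
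\end{prop}

For example, take $B=W=1$ and $\alpha=0.9$, values used in \cite{BHNSV} to compare licensing with open access. The right side of \eqref{eq:threshold} is $0.99$. The first best is then attainable in one period whenever no SP holds more than $99\%$ of the proprietary spectrum.

As $\alpha W\to0$, however, \eqref{eq:threshold} fails. The band is no longer worth enough to an SP to make it give up its markup. The next section shows that repetition overcomes this.

\section{Many Periods}\label{sec:many}

Our main result consists of the following two theorems.

\begin{theorem}\label{thm:rule}
Fix $N\ge2$ and $\Lambda$. There is a policy, constructed from $N,\Lambda,\epsilon,T$, the bandwidths and $y^0$ alone, with the following property. In every $(\Lambda,\epsilon)$-regular market with these bandwidths and this status quo, the $T$-period game has a unique equilibrium, and its gain satisfies
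\[
G\ge\Delta(T-\kappa)^+-C,\qquad\text{and}\qquad G\ge c\,\epsilon^{2^{-T}}\ \text{ if }T\le\kappa .
\]
The policy charges no fees, and the division of the band depends on the SPs' conduct only in the last period.
\end{theorem}

\begin{theorem}\label{thm:upper}
In every $(\Lambda,\epsilon)$-regular market, every equilibrium of every policy satisfies
\[
G\le\Delta(T-\kappa)^++C,\qquad\text{and}\qquad G\le C\,\epsilon^{2^{-T}}\ \text{ if }T\le\kappa .
\]
\end{theorem}

For $T\ge\kappa$ the smallest possible loss is thus $\Delta\kappa+O(1)$. It hardly depends on the width or reliability of the band: $\kappa=3$ for $\epsilon=1/256$, and $\kappa<5$ for $\epsilon=10^{-9}$.

Competition is essential. A monopolist can secure its stand-alone optimum, and it gains at most $C\epsilon$ per period from the band. Its mean squared departure from $y^0$ is therefore $O(\epsilon)$, and the gain is only $O(T\sqrt\epsilon)$.

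We now describe the policy of Theorem \ref{thm:rule}. It offers \emph{quotas}. An SP \emph{accepts} by saying so and serving exactly its quota. Otherwise it \emph{declines}, and may serve any quantity. The policy uses a small constant $a>0$ and integers $n,K,L$, all depending only on $N$ and $\Lambda$. Let $\tau=\lceil\kappa\rceil+L$. If $T>\tau$, a main phase of $T-\tau$ periods is followed by a closing phase of $\tau$ periods.

\subsection{The Closing Phase}

Define a linear map $H$ on $\mathbb R^N$ by
\begin{equation}\label{eq:H}
(Hv)_i=\frac1{N-1}\sum_jv_j-v_i,\qquad\text{so that}\qquad\sum_{j\ne i}(Hv)_j=v_i .
\end{equation}
Adding $Hv$ to the quantities raises the total served by SP $i$'s rivals by $v_i$.

The closing phase takes as input a penalty vector $z\in[0,1]^N$. When $t$ periods remain, counting the current one, the quotas are
\begin{equation}\label{eq:quota}
q=y^0+h_t\,H(z+\one_S),\qquad h_t=a\,\epsilon^{2^{-t}}.
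\end{equation}
Here $S$ is the set of SPs that declined in the previous period, with $S=\emptyset$ in the first period of the phase, and $\one_S$ is its indicator vector. The shared band is unused until the last period. In that period each SP $i$ that accepts receives bandwidth $a\beta_iW$.

An SP that declines therefore faces slightly more competition in the next period. That costs it an amount of order $h_{t-1}$, whereas accepting costs an amount of order $h_t^2=ah_{t-1}$.

\begin{lemma}\label{lem:closing}
If $a$ is small enough, then for every length and every $z$ the closing phase has a unique equilibrium. In it every SP accepts after every history.
\end{lemma}

If $T\le\tau$, the whole policy is a closing phase of length $T$ with $z=\one$, the all-ones vector.

\subsection{The Schedule}

Throughout the main phase the division is $w^*=W\beta$. The regulator works through a \emph{schedule} $q^1,q^2,\ldots$ of quota vectors, which performs a gradient search for $Y^*$.

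Let $c_0>0$ be a lower bound for $Y^*$, and $1/\sigma$ an upper bound for $|g'|$ on $[0,1]$, both depending only on $N$ and $\Lambda$. Start with $Y_1=c_0$. For $l=1,2,\ldots$, set
\[
q^{2l-1}=Y_l\beta,\qquad q^{2l}=Y_l\beta+2^{-l}Y_l\beta_1(\e_2-\e_1).
\]
Let $p$ and $p'$ be SP 1's prices in the periods in which all SPs accept these two entries. Then $Y_{l+1}$ is the point of $[c_0,1]$ nearest to
\[
Y_l+\sigma\big(p-2^l(p'-p)\big).
\]
Prices from other periods are discarded. The schedule is thus a fixed sequence determined by the market. The SPs can delay it, but they cannot change it.

\begin{lemma}\label{lem:schedule}
We have $\|q^m-y^*\|\le C(1-c)^m$. There are $n$ and $\eta>0$, depending only on $N$ and $\Lambda$, such that $R_i(q^m,w_i^*)\ge\eta$ for all $i$ and all $m>n$.
\end{lemma}

\subsection{The Main Phase}

Let $M\ge\eta$ be a bound on all $|R_i(y,w_i)|$ that depends only on $N$ and $\Lambda$, and let $K=\lceil3M/\eta\rceil$. The state of the main phase is a triple $(m,i,k)$. It records the next entry $m$ of the schedule, a \emph{marked} SP $i$, and the number $k\le K$ of punishment periods that this SP has still to serve. The initial state is $(1,1,0)$.
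\begin{itemize}
\item If $k=0$, the quotas are $q^m$. If all SPs accept, the next state is $(m+1,i,0)$.
\item If $k>0$, SP $i$ is offered no quota, SP $i+1$ (mod $N$) is offered the quota $1$, and the rest are offered $0$. If all offers are accepted, the next state is $(m,i,k-1)$.
\item If any offer is declined, the next state is $(m,j,K)$, where $j$ is the lowest-numbered SP that declined.
\end{itemize}
The \emph{debt} in state $(m,i,k)$ is $d=k+(n+1-m)^+\le K+n$. If the main phase ends with SP $i$ marked and debt $d$, the closing phase is run with
\begin{equation}\label{eq:z}
z(i,d)=\frac12\Big(1+\frac d{K+n}\Big)\e_i .
\end{equation}
The next lemma says what the main phase requires of the game that follows it.

\begin{lemma}\label{lem:main}
Suppose that the game following the main phase depends only on $(i,d)$ and has a unique equilibrium, with payoff $U_j(i,d)$ to SP $j$. Suppose also that
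\begin{align}
U_j(j,d)&\ge U_j(j,d+1)+2M &&(0\le d<K+n),\label{eq:U1}\\
U_j(i,d)&\ge U_j(j,0)+(2K+5)M &&(i\ne j,\ 0\le d\le K+n).\label{eq:U2}
\end{align}
Then, for a main phase of any length, the whole game has a unique equilibrium. In it every quota of the main phase is accepted.
\end{lemma}

Conditions \eqref{eq:U1} and \eqref{eq:U2} do not involve the length of the main phase. This is why the loss does not grow with $T$. The only property of the schedule that the proof uses is the revenue bound in Lemma \ref{lem:schedule}. The regulator could therefore substitute any constant quota vector at which all revenues are positive, with constants that depend on the smallest revenue. In particular, it could favor consumers by pushing announced prices close to zero.

\section{Less Informed Regulators}\label{sec:less}

Theorem \ref{thm:rule} treats $y^0$ as given data. The regulator may not have these data, or may suspect that the SPs distorted them in anticipation of the rule. It can do without them by using a longer closing phase that consists of ordinary licenses.

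\begin{theorem}\label{thm:noquo}
There is a policy without fees, constructed from $N,\Lambda,\epsilon,T$ and the bandwidths alone, that has a unique equilibrium in every $(\Lambda,\epsilon)$-regular market with these bandwidths. Its loss is at most $C/\epsilon$, whatever the value of $T$.
\end{theorem}

Alternatively, the regulator can keep $y^0$ and do without $\Lambda$, $\epsilon$ and $T$.

\begin{theorem}\label{thm:universal}
Given $N$, the bandwidths and $y^0$, there is a single policy without fees that has the following property. For every smooth market with these data and every finite horizon $T\ge2$ known to the SPs, an equilibrium exists, and every equilibrium has loss $O(\sqrt T\log T)$. The implied constant depends on the market.
\end{theorem}

The policy divides time into license terms of increasing length and starts afresh in each. If the market ends in the middle of a term, the conditional assignment for that term never takes place. The SPs then compete as usual during that term, and the earlier terms are unaffected.

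\section{Extensions to Noise and Discounting}\label{sec:noise}

The quotas \eqref{eq:quota} call for very accurate measurement. Suppose instead that the regulator observes only
\[
\tilde y_i=y_i+\xi_i,
\]
where the errors are uniform on $[-\bar\xi,\bar\xi]$, with $\bar\xi>0$, and independent across SPs and periods. The SPs observe both the quantities and the measurements, and they discount at a common factor $\delta\in(0,1]$. A policy now selects a division in each period from the measurements so far and public lotteries.

In this section the regulator knows the market and $\delta$. Fix $N\ge2$, $P$, $\ell$, the $B_i$, $\bar\xi$ and an upper bound on $W$. Constants may depend on these, but not on $\alpha$, $W$ or $T$. Let $\epsilon=\min\{\alpha W,1/2\}$. Let $y^\dagger$ maximize $SW(\cdot,0)$; its welfare is within $O(\epsilon)$ of the first best.

\begin{theorem}\label{thm:noise}
\begin{enumerate}
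\item For every $\nu>0$ there are $\bar\delta<1$ and $C_\nu$ such that the following holds for all $\delta\in[\bar\delta,1]$ and all $\alpha,W,T$. Some policy has a unique equilibrium, and in it the expected number of periods with $y\ne y^\dagger$ is at most $\nu T+C_\nu\log(1/\epsilon)$.
\item Consider any policy, and any equilibrium whose strategies depend only on past measurements and lottery outcomes. When $t$ periods remain, $\|y-y^0\|\le C^t\epsilon$ almost surely.
\end{enumerate}
\end{theorem}

The equilibrium constructed for the first part is of the kind covered by the second. In every such equilibrium, play stays within $\sqrt\epsilon$ of the status quo during the last $c\log(1/\epsilon)$ periods. Noise therefore changes the time scale from $\log\log(1/\epsilon)$ to $\log(1/\epsilon)$. The patience required of the SPs does not increase as the band shrinks.

\section{Conclusions}\label{sec:conc}

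A shared band supplies capacity, and it also gives the regulator something to award. Its value as capacity vanishes with its average width. In a smooth Cournot market with a long finite horizon and at least two SPs, its value as an award does not. We have determined that value up to an additive constant, and shown that it can be obtained in a unique equilibrium without knowledge of the demand or latency function.

We make no uniqueness claim for an infinite horizon, where patient SPs can enforce agreements of their own. We also leave open how much can be achieved if prices must stay nonnegative after every history, and whether one rule can handle both an unknown market and noisy measurements.

\section{Appendix}

\subsection{Preliminaries}\label{app:prelim}

Put $\psi(u)=u\ell(u)$, so that $\partial_x\Gamma_i(x,w)=(1-\alpha)\psi'(x/B_i)+\alpha\psi'(x/(B_i+w))$. For $x\in[0,1]$ and $0\le w\le w'\le W$, regularity gives
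\begin{gather}
\Gamma_i(0,w)=\partial_x\Gamma_i(0,w)=0,\qquad c\le\partial_x^2\Gamma_i(x,w)\le C,\label{eq:c1}\\
c\,\alpha x^2(w'-w)\le\Gamma_i(x,w)-\Gamma_i(x,w')\le C\alpha(w'-w),\label{eq:c2}\\
0\le\partial_x\Gamma_i(x,w)-\partial_x\Gamma_i(x,w')\le C\alpha(w'-w).\label{eq:c3}
\end{gather}
We use Glicksberg's theorem \cite{Glicksberg}: a game with finitely many players, compact metric action spaces and continuous payoffs has a mixed equilibrium. An SP that is offered a quota has such an action space, consisting of an isolated point for accepting and a copy of $[0,1]$ for declining.

\begin{lemma}\label{lem:cournot}
Fix any cost functions $\Gamma_i(x)$ satisfying \eqref{eq:c1}. For $s\in\mathbb R^N$, the one-period game with payoffs $y_iP(Y)-\Gamma_i(y_i)+s_iy_i$ has a unique equilibrium $y(s)$, and it is pure. Moreover, $\|y(s)-y(0)\|\le C\|s\|$ and $c\le y_i(0)\le1-c$.
\end{lemma}

\pf The second derivative of SP $i$'s payoff in $y_i$ is $2P'+y_iP''-\Gamma_i''\le-c$. Best responses to mixed strategies are therefore unique, and all equilibria are pure. Let $\phi_i(Y,s_i)$ maximize
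\[
(P(Y)+s_i)x+\tfrac12P'(Y)x^2-\Gamma_i(x)\qquad\text{over }x\in[0,1].
\]
Comparing first-order conditions shows that $y$ is an equilibrium exactly when $y_i=\phi_i(Y,s_i)$ for all $i$. Each $\phi_i$ is $C$-Lipschitz, and it is nonincreasing in $Y$ because $P'+xP''\le0$. Thus $Y-\sum_i\phi_i(Y,s_i)$ increases at rate at least one, from a nonpositive value at $0$ to a nonnegative value at $N$. It has a unique zero, which is $C$-Lipschitz in $s$. Hence so is $y(s)$.

Now let $s=0$. If $P(Y)\le0$, then all $\phi_i$ vanish and $Y=0$, which contradicts $P(0)>0$. So $P(Y)>0$, $Y<1$, and every $y_i$ is interior. The first-order condition $P(Y)=-y_iP'(Y)+\Gamma_i'(y_i)$ gives $cy_i\le P(Y)\le Cy_i$. Consequently $1/\Lambda\le P(0)\le P(Y)+\Lambda Y\le CP(Y)$, and so $y_i\ge c$. Since $Y<1$ and $N\ge2$, also $y_i\le1-c$. \QED

From here on $y(s)$ refers to the costs $\Gamma_i(\cdot,0)$, so that $y^0=y(0)$. Put $\gamma_i=-y_i^0P'(Y^0)\in[c,C]$. The first-order conditions give
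\begin{equation}\label{eq:grad}
\partial_iR_i(y^0)=0,\qquad\partial_jR_i(y^0)=-\gamma_i\quad(j\ne i),\qquad\partial_iSW(y^0,0)=\gamma_i .
\end{equation}
The second derivatives of $R_i$ and $SW$ in $y$ are bounded. A small increase in all quantities therefore shows that $\Delta\ge c$. Clearly $\Delta\le C$.

Next we verify the claim about fixed policies in Section \ref{sec:model}. Consider a pure equilibrium with fixed licensed and open sub-bands. Let $x_i$ be the traffic that SP $i$ keeps on its own band when the shared band is available. Any shared sub-band that it uses has latency at most $\psi'(x_i/B_i)\le C$, since otherwise it would move traffic back. Hence $y_i-x_i\le CW$, and $x_i>0$ whenever $y_i>0$. The first-order conditions in $x_i$ then say that $y=y(s)$, where
\[
s_i=\alpha\big[\psi'(y_i/B_i)-\psi'(x_i/B_i)\big]=O(\epsilon).
\]
By Lemma \ref{lem:cournot} and \eqref{eq:c2}, the gain is at most $C\epsilon$.

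For independent random quantities $y_1,\ldots,y_N$, write $u_i(x)=\E R_i(x,y_{-i})$, and let $b_i$ be the maximizer of $u_i$ on $[0,1]$. Strong concavity gives
\begin{equation}\label{eq:strong}
u_i(b_i)-u_i(x)\ge c\,(x-b_i)^2 .
\end{equation}

\begin{lemma}\label{lem:local}
If $u_i(y_i)\ge u_i(b_i)-r$ almost surely for every $i$, then $\|b-y^0\|\le C\sqrt r$, and $\|y-y^0\|\le C\sqrt r$ almost surely.
\end{lemma}

\pf By \eqref{eq:strong}, $\|y-b\|\le C\sqrt r$ almost surely. Hence $s_i=u_i'(b_i)-\partial_iR_i(b)$ is $O(\sqrt r)$. Since $b_i$ maximizes $u_i$, the vector $b$ satisfies the first-order conditions that define $y(s)$. Now apply Lemma \ref{lem:cournot}. \QED

\subsection{Proof of Proposition \ref{prop:one}}

Since $\alpha<1$, equality in Jensen's inequality forces $y=Y\beta$ and $w=W\beta$, so the first best is unique. With bandwidth $\beta_iW$, SP $i$ has latency $(1-\theta)y_i/B_i$. The first best is characterized by $1-Y=2(1-\theta)y_i/B_i$ for all $i$.

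Fix the rivals' quantities and suppose that $A=1-\sum_{j\ne i}y_j>0$. The stated policy grants the license exactly when
\[
y_i\ge\hat y_i=\frac{AB_i}{B_i+2(1-\theta)} .
\]
Equality here is the first-best equation for SP $i$. Licensed revenue is decreasing beyond $\hat y_i$. The best licensed revenue and the best stand-alone revenue are therefore
\[
\frac{A^2(1-\theta)B_i}{(B_i+2(1-\theta))^2}\qquad\text{and}\qquad\frac{A^2B_i}{4(B_i+1)} .
\]
The first is at least the second if and only if $B_i^2\le4\theta(1-\theta)$. This proves sufficiency. It also proves necessity: under any policy, at the first best SP $i$ earns at most the first amount and can secure the second.

In a pure equilibrium $Y<1$, since otherwise some SP would have negative revenue. So $A>0$ for each SP. If \eqref{eq:threshold} is strict, then $\hat y_i$ is the only best response, and the first-best equations hold. \QED

\subsection{Proof of Lemma \ref{lem:closing}}

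We first treat a single period.

\begin{lemma}\label{lem:accept}
For each $A\ge1$ there is $a_0>0$, depending only on $A,N,\Lambda$, with the following property. Let $0<r\le a\le a_0$, and let the quotas satisfy $\|q-y^0\|\le6\sqrt{ar}$. Suppose that SP $i$ has payoff $R_i(y)+f_i(S)$, where $S$ is the set of SPs that decline, and that
\[
r/A\le f_i(S)-f_i(S\cup\{i\})\le Ar\qquad\text{whenever }i\notin S .
\]
Then the unique equilibrium is that all SPs accept.
\end{lemma}

\pf In this proof constants may also depend on $A$. An equilibrium exists by Glicksberg's theorem; consider any one. When SP $i$ declines, its quantity does not affect $f_i$, so it serves $b_i$. If it accepts with positive probability, then $u_i(q_i)\ge u_i(b_i)-Ar$. By Lemma \ref{lem:local}, both $y$ and $b$ are within $C\sqrt r$ of $y^0$. For small $a_0$, each $b_i$ is therefore interior, and $u_i'(b_i)=0$.

We now sharpen this estimate. Let $\bar y=\E y$, $x=\bar y-y^0$ and $X=\sum_ix_i$. The variance of each quantity is $O(r)$ and $P'''$ is bounded, so a Taylor expansion gives
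\[
\partial_iR_i(b_i,\bar y_{-i})=u_i'(b_i)+O(r)=O(r).
\]
Regard $\partial_iR_i$ as a function of SP $i$'s quantity and of its rivals' total. Its two partial derivatives are $-(m_i+k_i)$ and $-m_i$, where
\begin{equation}\label{eq:mk}
m_i=-P'-y_iP''\in[c,C],\qquad k_i=-P'+\partial_x^2\Gamma_i\in[c,C].
\end{equation}
Integrating along the segment from $y^0$ to $(b_i,\bar y_{-i})$ gives
\begin{equation}\label{eq:b}
b_i-y_i^0=-\mu_i(X-x_i)+O(r)\qquad\text{for some }\mu_i\in[0,1-c].
\end{equation}
Now $\bar y_i$ is a convex combination of $q_i$ and $b_i$, and $r\le\sqrt{ar}$. Hence $x_i=-\mu_i'(X-x_i)+O(\sqrt{ar})$ for some $\mu_i'\in[0,\mu_i]$. Equivalently,
\[
x_i=-\frac{\mu_i'}{1-\mu_i'}\,X+O(\sqrt{ar}).
\]
Summing over $i$ gives $X=O(\sqrt{ar})$, and then $x_i=O(\sqrt{ar})$. By \eqref{eq:b}, $|b_i-q_i|=O(\sqrt{ar})$. Since $u_i'(b_i)=0$, it follows that $u_i(b_i)-u_i(q_i)\le Car$. For small $a_0$ this is less than $r/A$, so accepting is strictly better than declining. \QED

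Let $v\in[0,2]^N$ and $0<h\le a$. Then $\|hHv\|\le6h$, so $y^0+hHv\in[c,1]^N$ for small $a$. By \eqref{eq:H}, \eqref{eq:c3} and \eqref{eq:grad},
\begin{equation}\label{eq:dv}
\frac{\partial}{\partial v_j}R_i(y^0+hHv,\,w_i)=-h\big(\gamma_i1_{\{i=j\}}+O(a)\big)\qquad\text{for }w_i\in\{0,a\beta_iW\}.
\end{equation}

We use induction on the number $t$ of remaining periods, and apply Lemma \ref{lem:accept} with $r=h_{t-1}\le a$, where $h_0=a\epsilon$. Its condition on the quotas holds because $h_t=\sqrt{ah_{t-1}}$.

If $t=1$, accepting saves SP $i$ the amount $\Gamma_i(q_i,0)-\Gamma_i(q_i,a\beta_iW)$. By \eqref{eq:c2} this lies in $[ch_0,Ch_0]$.

If $t>1$, all SPs accept in all later periods, by the induction hypothesis. Current play then affects future revenue only through the set $S$ that enters the next period's quotas. By \eqref{eq:dv}, joining $S$ costs SP $i$ an amount in $[ch_{t-1},Ch_{t-1}]$.

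In both cases $c$ and $C$ are independent of $a$, once $a$ is small. We may therefore fix $A$ first and then choose $a\le a_0$. \QED

\subsection{Proof of Lemma \ref{lem:schedule}}

We have $-C\le g'\le-c$ and $g(0)=P(0)\ge1/\Lambda$. Thus $Y^*\ge c$, and the constants $c_0$ and $\sigma$ exist. The entries $q^{2l-1}$ and $q^{2l}$ lie in $[0,1]^N$ and both have total $Y_l$. Hence
\[
p=P(Y_l)-\bar\ell(Y_l),\qquad p'=P(Y_l)-\bar\ell\big((1-2^{-l})Y_l\big),
\]
so that $p-2^l(p'-p)=g(Y_l)+O(2^{-l})$. The map $Y\mapsto Y+\sigma g(Y)$ fixes $Y^*$ and has slope in $[0,1-c]$. Projection onto $[c_0,1]$ does not increase the distance to $Y^*$. Therefore
\[
|Y_{l+1}-Y^*|\le(1-c)|Y_l-Y^*|+C2^{-l},
\]
which gives the first claim. By \eqref{eq:g}, $R_i(y^*,w_i^*)=\beta_i(Y^*)^2\bar\ell'(Y^*)\ge c$. Since $R_i$ is $C$-Lipschitz, the second claim follows. \QED

\subsection{Proof of Lemma \ref{lem:main}}

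Call play \emph{compliant} if all quotas are accepted and an SP without a quota serves zero. Let $V_j^t(m,i,k)$ be SP $j$'s payoff from $t$ compliant main periods starting in state $(m,i,k)$, followed by the payoff $U_j$. We need two inequalities, for all $t\ge0$.

The first is
\begin{equation}\label{eq:V1}
V_j^t(m+1,j,0)>V_j^t(m,j,K)+2M .
\end{equation}
To prove it, add one compliant period at the end of a path on which $j$ is marked. If the debt was positive, it falls by one. SP $j$ then earns at least $-M$ in the added period and gains at least $2M$ by \eqref{eq:U1}. If the debt was zero, it stays zero and SP $j$ earns at least $\eta$. In either case $V_j^{t+1}(m,j,K)\ge V_j^t(m,j,K)+\eta$. SP $j$ earns zero during its $K$ punishment periods, so
\[
V_j^t(m,j,K)+(K+1)\eta\le V_j^{t+K+1}(m,j,K)\le M+V_j^t(m+1,j,0).
\]
Since $(K+1)\eta>3M$, this gives \eqref{eq:V1}.

The second is
\begin{equation}\label{eq:V2}
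V_j^t(m',i,k)>V_j^t(m,j,K)+2M\qquad\text{for }i\ne j,\ m'\in\{m,m+1\},\ k\le K .
\end{equation}
Both paths carry out the entries $m+1,\ldots,m+t-K-1$ of the schedule, a list that may be empty. Each has at most $K+1$ other periods. The main-phase revenues thus differ by at most $2(K+1)M$. By \eqref{eq:U1} and \eqref{eq:U2}, the final payoff $U_j$ on the left exceeds that on the right by at least $(2K+5)M$. This gives \eqref{eq:V2}.

Now use backward induction. Suppose that play is uniquely determined and compliant when $t$ main periods remain. Consider the preceding period, in state $(m,i,k)$. Let $j$ be an SP with a quota, and suppose that all lower-numbered SPs with quotas accept.

If $j$ declines, the next state is $(m,j,K)$. If $j$ accepts, then whatever the remaining SPs do, the next state is of the form on the left of \eqref{eq:V1} or \eqref{eq:V2}. Current revenue varies by at most $2M$, so accepting is strictly better. Taking the SPs in order shows that every quota is accepted.

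Finally, an SP without a quota faces a total of $1$ from its rivals. Since $P(1)\le0$, its unique best response is zero. Compliance is therefore an equilibrium of this period, and the only one. \QED

\subsection{Proof of Theorem \ref{thm:rule}}

Put $x_t=\epsilon^{2^{-t}}$, so that $x_{t-1}=x_t^2$. Then $x_t\ge1/2$ for $t\ge\kappa$, whereas
\begin{equation}\label{eq:x}
x_t\le\tfrac12\quad\text{and}\quad x_1+\cdots+x_t\le2x_t\qquad\text{for }t\le\kappa .
\end{equation}

Suppose first that $T\le\tau$. By Lemma \ref{lem:closing} the equilibrium is unique, and the quantities with $t$ periods remaining are $y^0+h_t\one/(N-1)$. By \eqref{eq:grad}, if $a$ is small, the gain in that period is at least $ch_t$. Hence $G\ge c\,\epsilon^{2^{-T}}>0$. Since $T-\kappa\le L+1$, both bounds hold.

Now let $T>\tau$, and put $\Sigma=h_1+\cdots+h_\tau$. Then $aL/2\le\Sigma\le a(L+2)$. In the equilibrium of the closing phase the quantities are $y^0+h_tHz$. By \eqref{eq:dv}, the derivative of SP $j$'s total closing payoff with respect to $z_i$ is $-\Sigma(\gamma_j1_{\{i=j\}}+O(a))$. For small $a$, \eqref{eq:z} then gives
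\[
U_j(j,d)-U_j(j,d+1)\ge\frac{c\,\Sigma}{K+n},\qquad
U_j(i,d)-U_j(j,0)\ge\Sigma\Big(\frac{\gamma_j}2-Ca\Big)\ge c\,\Sigma\quad(i\ne j).
\]
Fix $a$, and then choose $L$, depending only on $N$ and $\Lambda$, so that \eqref{eq:U1} and \eqref{eq:U2} hold.

By Lemma \ref{lem:main} the equilibrium is unique, and its main phase carries out $q^1,\ldots,q^{T-\tau}$. By Lemma \ref{lem:schedule} the gain from those periods is at least $\Delta(T-\tau)-C$. The gain from the closing phase is at least $-C\Sigma$. Since $\tau\le\kappa+L+1$, the result follows. \QED

\subsection{Proof of Theorem \ref{thm:upper}}

We construct numbers $D_t$, with $D_0=0$, such that every equilibrium of every $t$-period policy gives each SP $i$ a payoff within $D_t$ of $tR_i(y^0)$.

Consider the first of $t+1$ periods. After every outcome of that period, the remaining play is an equilibrium of a $t$-period policy. By the first two restrictions on policies and \eqref{eq:c2}, any action of SP $i$ with quantity $x$ yields at most
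\[
u_i(x)+C\epsilon+tR_i(y^0)+D_t .
\]
By the third restriction, SP $i$ can secure $u_i(b_i)+tR_i(y^0)-D_t$. Lemma \ref{lem:local}, with $r=2D_t+C\epsilon$, therefore gives
\begin{equation}\label{eq:near}
\|y-y^0\|\le C\sqrt{D_t+\epsilon}\qquad\text{almost surely,}
\end{equation}
and the same bound for $\|b-y^0\|$. Substituting into the two payoff bounds, we may take $D_{t+1}=D_t+C_1\sqrt{D_t+\epsilon}$ for a constant $C_1$.

Let $A=\max\{1,4C_1^2\}$. We claim that $D_t+\epsilon\le Ax_t$ for $t\le\kappa$. This holds for $t=0$. If it holds for $t$, and $t+1\le\kappa$, then \eqref{eq:x} gives
\[
D_{t+1}+\epsilon\le Ax_{t+1}^2+C_1\sqrt A\,x_{t+1}\le Ax_{t+1}.
\]

By \eqref{eq:near}, when $t\le\kappa$ periods remain, $\|y-y^0\|\le C\sqrt{x_{t-1}}=Cx_t$. The gain in that period is at most $Cx_t+C\epsilon\le Cx_t$. By \eqref{eq:x}, these periods contribute at most $Cx_T$ in total if $T\le\kappa$, and at most $C$ in any case. There are $(T-\lfloor\kappa\rfloor)^+$ other periods, and each contributes at most $\Delta$. \QED

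\subsection{Proof of Theorem \ref{thm:noquo}}

Let $\Pi_j(w)$ be SP $j$'s revenue in the one-period equilibrium under a fixed division $w$. Raise $w_i$ to $w_i'$, keeping the other licenses fixed. By \eqref{eq:c3} this weakly raises the function $\phi_i$ in the proof of Lemma \ref{lem:cournot}. So $Y$ weakly rises, and $y_j$ weakly falls for each $j\ne i$.

Each such SP $j$ then faces a weakly larger total from its rivals, so $\Pi_j$ weakly falls. SP $i$ faces a weakly smaller total and could keep its old quantity, which is at least $c$. By \eqref{eq:c2}, $\Pi_i$ rises by at least $c\alpha(w_i'-w_i)$.

Keep the schedule and the main phase, neither of which uses $y^0$. Replace the closing phase by $L'$ periods without quotas, under the fixed division $w_j=(1-z_j)\beta_jW$, where $z=z(i,d)$. By Lemma \ref{lem:cournot} and backward induction, this phase has a unique equilibrium. The comparisons above give
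\[
U_j(j,d)-U_j(j,d+1)\ge\frac{cL'\epsilon}{K+n},\qquad
U_j(i,d)\ge L'\,\Pi_j(w^*)\ge U_j(j,0)+cL'\epsilon\quad(i\ne j).
\]
Lemma \ref{lem:main} thus applies with $L'=\lceil C/\epsilon\rceil$, and the loss is at most $CL'$. If $T\le L'$, use the fixed division $w^*$ throughout. \QED

\subsection{Proof of Theorem \ref{thm:universal}}

For $\epsilon=1/2$ we have $\kappa=0$, so Theorem \ref{thm:rule} bounds the loss by a constant $C(N,\Lambda)$. Choose $\Lambda_k\to\infty$ so slowly that $C(N,\Lambda_k)\le\log k$ for all large $k$.

Divide time into terms of lengths $1,2,3,\ldots$. In term $k$, run the policy of Theorem \ref{thm:rule} afresh, with horizon $k$, $\epsilon=1/2$ and $\Lambda=\Lambda_k$. Any quota outside $[0,1]$ is replaced by the nearest endpoint. A given smooth market is $(\Lambda_k,1/2)$-regular for all $k$ at or beyond some $k_0$.

In a given market, the future operation of the policy depends on the past through one of finitely many states in each period. The next state is determined by who declines. Backward induction with Glicksberg's theorem, selecting one equilibrium for each state, shows that an equilibrium exists.

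Now consider any equilibrium. If the last term is cut short by the horizon, its divisions do not depend on conduct. By Lemma \ref{lem:cournot} and backward induction, its quantities and payoffs are unique and independent of the history. The preceding term is then the game of Theorem \ref{thm:rule} with constants added to the payoffs, provided that its index is at least $k_0$. Its payoffs are again independent of the earlier history.

Continuing backward, each complete term $k\ge k_0$ has loss at most $C(N,\Lambda_k)$. There are at most $\sqrt{2T}$ complete terms. The incomplete term has $O(\sqrt T)$ periods, and the terms before $k_0$ have bounded total length. The loss per period is bounded, and the result follows. \QED

\subsection{Proof of Theorem \ref{thm:noise}}

In this proof $|\cdot|$ is the Euclidean norm. For the first part, the policy keeps an account $z\in\mathbb R^N$, initially zero, and uses the band only in the last period. We arrange that every subgame has a unique equilibrium, whose payoff vector, discounted to the start of the subgame, is $z$ plus a constant that depends only on the date.

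\paragraph{The last period.}
Let $F_i(x)=\Gamma_i(x,0)-\Gamma_i(x,\beta_iW)$, and let $\hat y$ be the equilibrium for the costs $\Gamma_i(\cdot,0)-F_i/2$. Then $F_i(\hat y_i)\ge c\epsilon$, $|F_i|+|F_i'|\le C\epsilon$ and $|F_i''|\le C$. Give SP $i$ the bandwidth $\beta_iW$ with probability
\[
\frac12+\frac{z_i}{F_i(\hat y_i)}\Big(1-\frac{F_i'(\hat y_i)}{F_i(\hat y_i)}(\tilde y_i-\hat y_i)\Big).
\]
For $|z|\le c\epsilon$ this lies in $[0,1]$. The noise has mean zero. The term in $z_i$ therefore adds to SP $i$'s expected payoff a function of $y_i$ that has value $z_i$ and derivative zero at $\hat y_i$, and whose second derivative is $O(|z|/\epsilon)$. If $c$ is small, the expected costs still satisfy \eqref{eq:c1}. By Lemma \ref{lem:cournot} the unique equilibrium is still $\hat y$, and the payoffs are shifted by exactly $z$.

\paragraph{Earlier periods.}
A \emph{plan} is an $N\times N$ matrix $X$, together with the quantities $q=y(s)$, where $s$ is the diagonal of $X$. Every $q\in[0,1]^N$ arises in this way, by taking $s_i=-\partial_iR_i(q)$. Each period has a benchmark vector $\pi$ that depends only on the date. The policy selects a plan according to $z$, and updates the account to $z'$, where
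\begin{equation}\label{eq:update}
\delta z'=z-\big(R(q)-\pi\big)+X(\tilde y-q).
\end{equation}
Suppose that continuation payoffs are $z'$ plus a constant. Up to terms that SP $i$ cannot affect, its expected payoff is then $R_i(y)+s_iy_i$. So $q$ is the unique equilibrium of the period, and total payoffs are $z$ plus a constant. It remains to choose plans that bring $|z|$ below $c\epsilon$ by the last period after \emph{every} history. Note that $\tilde y-q$ always lies in the cube $Q=[-1-\bar\xi,1+\bar\xi]^N$.

Call $s$ \emph{admissible} for a unit vector $\lambda$ if $\lambda$ has at least two nonzero coordinates, or if $\lambda=\pm\e_i$ and $s_i=0$. In either case there is a matrix $X$ with diagonal $s$ and $\lambda^{\top}X=0$. In the first case, for each column $j$ choose $k\ne j$ with $\lambda_k\ne0$, set $X_{kj}=-\lambda_js_j/\lambda_k$, and set the other off-diagonal entries to zero. In the second case take $X=\diag(s)$.

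\paragraph{The main phase.}
Here $\pi=R(y^\dagger)$, which has positive coordinates. We claim that for each unit vector $\lambda$ there is $q=y(s)$, with $s$ admissible, such that $\lambda\cdot(R(q)-\pi)>0$.
\begin{itemize}
\item If $\lambda=\e_i$, let SP $i$ serve its monopoly quantity and let the others serve zero.
\item If $\lambda=-\e_i$, take $q=\e_j$ for some $j\ne i$. In both of these cases $q_i$ is a best response, so we can take $s_i=0$.
\item If $\lambda$ is any other vector with a negative coordinate, start from $y^\dagger$ and set $q_j=0$ wherever $\lambda_j<0$. Those revenues fall to zero, and all others rise.
\item In the remaining case $\lambda\ge0$, scale $y^\dagger$ down slightly. Since $P$ equals marginal congestion cost at $y^\dagger$, this raises every revenue.
\end{itemize}
Complete each $s$ to a matrix with $\lambda^\top X=0$. By compactness of the unit sphere, there are a finite set of plans and $\eta'>0$ such that, for every unit $\lambda$, one of these plans satisfies
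\[
\lambda\cdot\big(R(q)-\pi-Xv\big)\ge\eta'\qquad\text{for all }v\in Q .
\]

Let $\rho$ be a large radius. If $|z|>\rho/2$, use the first such plan for $\lambda=z/|z|$. Otherwise use the diagonal plan with $q=y^\dagger$. For all these plans $|\delta z'-z|\le M'$, where $M'>0$ is independent of $\rho$. Take $\bar\delta$ with $(\bar\delta^{-2}-1)\rho^2\le M'^2$, and suppose that $|z|\le\rho$.

In the first case $|\delta z'|^2\le|z|^2-\eta'\rho+M'^2$. In the second case $|\delta z'|\le\rho/2+M'$. For large $\rho$, both cases give $|z'|^2\le|\delta z'|^2+M'^2\le\rho^2$. So $|z|\le\rho$ after every history.

In equilibrium, $\delta z'-z$ has mean zero in the second case. Hence
\[
\E\big[\,|z'|^2\mid z\,\big]\le|z|^2+2M'^2-\eta'\rho\,1_{\{|z|>\rho/2\}} .
\]
Summing over the main phase, the expected number of its periods with $y\ne y^\dagger$ is at most $2M'^2T/(\eta'\rho)$. Fix $\rho$ so large that this is at most $\nu T$.

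\paragraph{The closing phase.}
Here $\pi=R(y^0)$. By the implicit function theorem and \eqref{eq:grad}, the map $s\mapsto R(y(s))$ has derivative at zero
\[
J=-\diag(\gamma)\,(\one\one^\top-I)\,\big(\diag(k)+m\one^\top\big)^{-1},
\]
where $m$ and $k$ are the positive vectors \eqref{eq:mk} evaluated at $y^0$. Since $N\ge2$, $J$ is invertible. Also $J_{ij}<0$ for $i\ne j$, because $\partial Y/\partial s_j>0$ and $\partial y_i/\partial s_j=-(m_i/k_i)\,\partial Y/\partial s_j<0$.

For every unit $\lambda$ there is thus an admissible $s$ with $\lambda\cdot Js>0$. For $\lambda=\pm\e_i$ take $s=\mp\e_j$ with $j\ne i$, and otherwise take $s=J^{-1}\lambda$. By compactness, there are finitely many pairs $(s,X)$ and $\eta''>0$ such that, for every unit $\lambda$, one pair satisfies $\lambda\cdot(Js-Xv)\ge\eta''$ for all $v\in Q$.

Given $z\ne0$, take the first such pair for $\lambda=z/|z|$ and use the plan $\zeta|z|X$, where $\zeta>0$ is small. For $z=0$ use the zero matrix. By \eqref{eq:update},
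\[
\delta z'=z-\zeta|z|\big(Js-Xv+o(1)\big)\qquad\text{for some }v\in Q,
\]
where $o(1)\to0$ as $\zeta\to0$, uniformly for $|z|\le\rho$. For small $\zeta$ we get $|\delta z'|\le(1-\zeta\eta''/2)|z|$. After raising $\bar\delta$ if necessary, each period therefore shrinks $|z|$ by a fixed factor less than one.

Hence $C_\nu\log(1/\epsilon)$ closing periods bring $|z|$ from $\rho$ to below $c\epsilon$. None of $\rho$, $\zeta$ and $\bar\delta$ depends on $\alpha$, $W$ or $T$. If $T$ is too short for the closing phase and the last period, the claimed bound holds with the band unused, after increasing $C_\nu$. This proves the first part.

\paragraph{The lower bound.}
Suppose that all continuation payoffs with $t$ periods remaining are within $D_t$ of their status quo values, where $D_0=0$. In the preceding period, SP $i$'s payoff from the quantity $x$ is $u_i(x)+f_i(x)$. Here $f_i(x)$ is its expected saving from the band plus its expected discounted continuation payoff.

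The division and the continuation payoff depend on $x$ only through the distribution of $\tilde y_i$. Changing $x$ by $h$ changes that distribution by at most $|h|/(2\bar\xi)$ in total variation. With \eqref{eq:c2} and \eqref{eq:c3}, it follows that $f_i$ has Lipschitz constant $C(D_t+\epsilon)$.

Any optimal $x$ thus satisfies $u_i(b_i)-u_i(x)\le C(D_t+\epsilon)|x-b_i|$. By \eqref{eq:strong}, $u_i(b_i)-u_i(x)\le C(D_t+\epsilon)^2$. Lemma \ref{lem:local} now gives $\|y-y^0\|\le C(D_t+\epsilon)$ almost surely. We may therefore take $D_{t+1}+\epsilon=C(D_t+\epsilon)$, and the second part follows by induction. \QED

\end{document}
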